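# How Many Heads Make a Selective SSM?

Claude

*Autonomous unpublished manuscript*

### A Head–Depth Law for Multi-Layer Attention

## Abstract

Ghodsi showed that one attention layer with positional weights needs exactly $k$ heads to reproduce a linear state space model (SSM) of interaction rank $k$. Models in use are deep, have input-dependent weights and feed-forward blocks, and compete with selective SSMs such as Mamba. We determine the head count in this setting, for simulators of linear width and polynomially bounded gain.

We obtain three results. First, a **Deep Rank Gap**: at every fixed depth, a diagonal selective SSM of interaction rank $k$ requires $\Omega(k)$ heads. The bound is unconditional and allows the attention weights to be arbitrary functions of the input. Second, a **Head–Depth Law**: $L$ layers divide the number of input-dependent heads by an Ackermann function of $L$, and softmax attention attains this saving. The least total number of heads is therefore $\Theta(\alpha(k))$, where $\alpha$ is the inverse Ackermann function, and it is $\alpha(k)\pm O(1)$ for the final state. Third, a **Five-Head Theorem**: five heads simulate every contractive time-invariant SSM, whatever its rank. The gap that survives depth is thus caused by selectivity.

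## 1 Introduction: Counting Heads Beyond One Layer

An attention head applies one scalar weight to all the coordinates it carries. An SSM can give each channel its own memory. Ghodsi [1] measures this difference by the *interaction rank* $k$, the dimension of the span of the SSM's token-to-token operators, and concludes that heads are an algebraic necessity.

That head-count theorem compares the kernels of two linear maps. The comparison is unavailable once the weights depend on the input or nonlinear layers are stacked. A deep network can split channels across positions, encode them, and cancel unwanted terms later. Does it still need many heads?

We show that it does at every fixed depth, and we find the rate at which the requirement falls as depth grows. For the final state of a selective SSM, the number of input-dependent heads needed at depth $L$ is, up to rounding,
$$
\frac{k}{\mathrm{Ack}(L\pm O(1))}.
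$$
The lower bound covers stacks of softmax attention, linear attention, Mamba-2 and Gated DeltaNet layers, in any combination. The upper bound uses causal softmax attention only, and its depth and width do not grow with the sequence length.

## 2 Related Work: Dualities, Lower Bounds and Prefix Circuits

**Attention forms of SSMs.** Earlier representations use one attention matrix per channel or per gate [3, 4, 5]. Dividing by cumulative gate products merges these matrices into one [6, 7, 8], but creates exponentially large numbers. A parallel scan avoids large numbers at depth logarithmic in the sequence length, as in the automaton simulations of [9].

**Lower bounds.** The head-count bounds of [1, 10, 11] concern one layer. For their retrieval tasks, Yu et al. [10] conjecture that depth and heads trade off linearly. Chen, Peng and Wu [12] prove unconditional bounds for deep causal Transformers. They bound the product of head count, head dimension and precision, so their method does not distinguish many narrow heads from one wide head. We borrow their use of blocks that grow toward the past. Our induction is a form of round elimination [13], and we handle input-dependent weights by a change of measure, as in [14].

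**Prefix circuits.** Inverse-Ackermann bounds are classical for range products and prefix circuits [15, 16, 17]. Our construction adapts their recursion so that each operation is performed by a token that has already seen its operands. Lower bounds that count wires or stored products do not transfer, since a single head has quadratically many connections.

## 3 The Multi-Layer Framework

### 3.1 The Target: Selective Dynamics

**Definition 3.1 (Selective SSM of rank $k$).** There are $k$ channels of dimension $d$, so the state has dimension $m=kd$. Token $i$ is $x_i=(a_i,v_i)\in[0,1]^k\times[-1,1]^m$. Starting from $y_0=0$,
$$
y_i^{(c)}=a_{i,c}\,y_{i-1}^{(c)}+v_i^{(c)}\in\mathbb R^d,\qquad c=1,\dots,k .
$$

The interaction operators $\mathrm{diag}(a_{j+1}\odot\cdots\odot a_i)\otimes I_d$ span a space of dimension $k$. The recurrences of Mamba [2] and Mamba-2 [3] have this form, with tokenwise maps before and after.

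### 3.2 The Simulator: Factorized Networks

**Definition 3.2 (Factorized network).** Put $z_i^0=x_i$, with a constant start token at position $0$. A network of depth $L$ and value width $D$ computes, for $\ell=1,\dots,L$,
$$
u_i^\ell=\sum_{j\le i}\mathcal W^\ell_{ij}\,g_j^\ell(z_j^{\ell-1}),\qquad
\mathcal W^\ell_{ij}=\sum_h w^{\ell,h}_{ij}(X)\,\Pi^{\ell,h},\qquad
z_i^\ell=f_i^\ell(z_i^{\ell-1},u_i^\ell),
$$
and outputs $z_i^L$. Within a layer, the matrices $\Pi^{\ell,h}$ project $\mathbb R^D$ onto disjoint sets of coordinates. The tokenwise maps $f_i^\ell,g_i^\ell$ are arbitrary and may depend on position. The scalars $w^{\ell,h}_{ij}(X)$ are arbitrary functions of the whole input $X$.

A head is *static* if its weights do not depend on $X$, and *adaptive* otherwise. We write $H$ for the number of adaptive heads in all layers together.

This is the factorized class of [1], closed under stacking and tokenwise computation. Mamba-2 and Gated DeltaNet [18] heads belong to it, because each outputs a scalar-weighted sum of its values. A depthwise convolution of any length is a collection of static heads. A *softmax Transformer* is the case in which each head's weights are a causal softmax of inner products of tokenwise queries and keys.

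**Definition 3.3 (Efficient simulation).** A network has *gain* $\Lambda$ if all weights and all entries of the maps $g$ are bounded by $\Lambda$ in absolute value, and all maps $f,g$ are $\Lambda$-Lipschitz in the maximum norm. It is a *$C$-efficient simulation* at length $n$ if
$$
D\le Cm,\qquad \Lambda\le n^C,\qquad \|z_i^L-y_i\|_\infty\le 1/n
$$
for all inputs and all $1\le i\le n$. It simulates the *final state* if the error bound is required only for $i=n$.

No regularity is asked of the weights as functions of $X$. In particular, attention scores may be arbitrarily large.

### 3.3 The Ackermann Scale

For integers $t\ge0$, let $A_0(t)=2t$ and $A_{r+1}(t)=A_r^{(t)}(1)$, where the superscript denotes iteration. Thus $A_1(t)=2^t$, and $A_2$ is the tower function. These functions are nondecreasing in both arguments and satisfy $A_r(t)\ge2t$. Put
$$
\mathrm{Ack}(r)=A_r(3),\qquad \alpha(k)=\min\{r:\mathrm{Ack}(r)\ge k\}.
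$$
Since $A_r(2)=4$ for every $r$,
$$
\mathrm{Ack}(r+2)=A_r(\mathrm{Ack}(r+1)),\qquad\text{and so}\qquad \mathrm{Ack}(r+1)\ge2^{\mathrm{Ack}(r)}\quad(r\ge2). \tag{1}
$$
Throughout, $\log$ has base 2.

## 4 Theoretical Analysis: The Head–Depth Law

**Theorem 4.1 (Head–Depth Law).** Consider the selective SSM of rank $k$, with any channel dimension $d$.

**(Necessity).** For every $C\ge2$ there is a constant $c_1=c_1(C)$ with the following property. If, at every length $n\ge2$, the final state has a $C$-efficient simulation of depth $L$ with at most $H$ adaptive heads, then
$$
H>\frac{k}{\mathrm{Ack}(L+c_1)} .
$$
A $C$-efficient simulation of all states at a single length $n\ge\mathrm{Ack}(L+c_1)$ satisfies $H>k/(\mathrm{Ack}(L+c_1)\log n)$. The number of static heads is unrestricted.

**(Sufficiency).** There is an absolute constant $c_0\ge2$ such that, for all $r\ge0$ and $n\ge2$, a softmax Transformer of depth at most $2r+c_0$ is a $c_0$-efficient simulation. One layer has
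$$
\left\lceil \frac{k}{\mathrm{Ack}(r)}\right\rceil
$$
adaptive heads, and every other layer has a single static head. For the final state, depth $r+c_0$ suffices.

**Corollary 4.2.** Fix $C\ge c_0$, and require $C$-efficient simulation at every length.

1. At any fixed depth $L\ge c_0$, the least number of heads is $\Theta(k)$.
2. With depth unrestricted, the least total number of heads lies between $\alpha(k)-O(1)$ and $2\alpha(k)+O(1)$. For the final state it is $\alpha(k)\pm O(1)$.

*Proof.* The upper bounds are the cases $r=0$ and $r=\alpha(k)$. The first lower bound is immediate. A network with $T$ heads in total has $L\le T$ and $H\le T$. Hence $k<T\,\mathrm{Ack}(T+c_1)\le\mathrm{Ack}(T+O(1))$ by (1). ∎

### 4.1 Necessity: The Gap Survives Depth

Call a network *$p$-bit* if its weights and the entries of its maps $g$ are integers of absolute value at most $2^p$. This is fixed-point arithmetic, with the scale absorbed into $f$. No continuity is assumed.

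**Theorem 4.3 (Deep Rank Gap).** Let $L,\kappa\ge1$ be integers and put $C_L=2^{10\cdot2^L}$. There is an integer $N$ with $\kappa C_L<N\le A_L(2\kappa C_L)$ such that the following holds. Let $\beta\ge C_L$ and $p\ge\log N$ be integers. Consider a $p$-bit network of depth $L$, at length $n\ge N$, with
$$
Dp\le\kappa m\beta,\qquad H\le\frac{k}{N^4p}.
$$
Under an explicit input distribution, with probability at least $1-2^{-2k/N^2}$, its error at position $N$ exceeds $2^{-\beta}$ in more than half of the channels.

The idea is that a token cannot know whether its write to a channel will be the last one. If many tokens add their messages into one bounded sum, that sum says little about the last writes. This defeats one layer, and nesting the construction $L$ times defeats $L$ layers.

We need two standard facts. Let $\mu,\nu$ be distributions on a finite set with $\mathrm{KL}(\mu\|\nu)\le\Delta$. Entropies $\mathbb H$, mutual informations $I$ and unmarked expectations refer to $\mu$.

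- **(F1)** If $U,U'$ are independent given $Z$ under $\nu$, then $I(U;U'\mid Z)\le\Delta$. Indeed, the divergence between the two laws of $(U,U',Z)$ is this information plus nonnegative divergences.
- **(F2)** If $\mathbb E_\nu2^T\le1$, then $\mathbb ET\le\Delta$. This is Jensen's inequality applied to $2^T\nu/\mu$.

For $Y\in\Sigma^k$ with $|\Sigma|=2^b$, $b\ge1$, and a random set $F\subseteq[k]$, define the entropy deficits
$$
\mathrm{def}(Y\mid Z)=kb-\mathbb H(Y\mid Z),\qquad
\mathrm{def}(Y_F\mid Z,F)=b\,\mathbb E|F|-\mathbb H(Y_F\mid Z,F).
$$
Both are nonnegative. The next lemma is a Shearer-type inequality that tolerates the change from $\nu$ to $\mu$.

**Lemma 4.4.** Suppose that under $\nu$, given $(Y,Z)$, the events $c\in F$ are independent, with probabilities at most $\rho$ that depend only on $Z$. Then
$$
\mathrm{def}(Y_F\mid Z,F)\le2\rho\,\big(\mathrm{def}(Y\mid Z)+k\big)+2b\Delta .
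$$

*Proof.* Put
$$
\iota_c=b+\log\mu(Y_c\mid Y_{<c},Z),\qquad
\lambda_c=\log\frac{\mu(Y_c\mid Y_{<c},Z,F)}{\mu(Y_c\mid Y_{<c},Z)}.
$$
Apply the chain rule for each value of $F$, and condition each term on all earlier coordinates. This gives
$$
\mathrm{def}(Y_F\mid Z,F)\le\mathbb E\sum_{c\in F}(\iota_c+\lambda_c).
$$
Each $\mathbb E[\lambda_c\mid F]$ is an average of divergences and so is nonnegative. Thus $\mathbb E\sum_{c\in F}\lambda_c\le I(Y;F\mid Z)\le\Delta$ by (F1).

The numbers $\iota_c^+/b$ lie in $[0,1]$ and are functions of $(Y,Z)$; set them to zero outside the support of $\mu$. For $x\in[0,1]$ we have $1+\rho(2^x-1)\le2^{2\rho x}$. Hence (F2) applies to $T=\sum_c(\mathbf 1_{c\in F}-2\rho)\iota_c^+/b$, and
$$
\mathbb E\sum_{c\in F}\iota_c^+\le2\rho\sum_c\mathbb E\iota_c^++b\Delta .
$$
Finally, $\sum_c\mathbb E\iota_c=\mathrm{def}(Y\mid Z)$, and $\mathbb E\iota_c^-\le\max_{0<x\le1}x\log(1/x)<1$. ∎

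*Proof of Theorem 4.3.*

**Step 1: Build a tree.** Put $M=\kappa C_L$. Positions $1,\dots,N-1$ are the leaves of an ordered tree of height $L$, and we identify each node with its interval of leaves. Let $n_B$ be the number of positions after node $B$, up to and including $N$. Build the tree from right to left, giving each internal node $B$ exactly $Mn_B$ children.

A node of height $\ell$ followed by $x$ positions occupies, together with them, $T_\ell(x)$ positions, where
$$
T_0(x)=x+1,\qquad T_\ell(x)=T_{\ell-1}^{(Mx)}(x).
$$
Thus $N=T_L(1)>M$. We claim that $2M\,T_\ell(x)\le A_\ell(2Mx)$ for $x\ge1$. This is clear for $\ell=0$, and inductively
$$
2M\,T_\ell(x)\le A_{\ell-1}^{(Mx)}(2Mx)\le A_{\ell-1}^{(Mx)}\big(A_\ell(Mx)\big)=A_\ell(2Mx).
$$
This gives the stated bound on $N$.

**Step 2: Define the distribution $\nu$.** Let $\Sigma\subset[-1,1]^d$ be the grid with $2^\beta$ equally spaced values per coordinate, endpoints included. Put $b=d\beta$, so that $kb=m\beta$. An error of at most $2^{-\beta}$ is corrected by rounding to $\Sigma$.

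Draw the following *primitive variables* independently and uniformly:

- a symbol $Y^j_c\in\Sigma$ for each leaf $j$ and channel $c$;
- a cutoff $\tau_{B,c}\in[Mn_B]$ for each internal node $B$ and channel $c$.

Every channel is *active* at the root. It is active at the $s$th child of $B$ if it is active at $B$ and $s\le\tau_{B,c}$. Set $(a_{j,c},v_j^{(c)})=(0,Y^j_c)$ if $c$ is active at leaf $j$, and $(1,0)$ otherwise. All tokens from position $N$ onward are $(1,0)$ in every channel.

For every internal node $B$ and every channel $c$, active or not, define $Y^B_c=Y^{B'}_c$, where $B'$ is child number $\tau_{B,c}$ of $B$. Following the cutoffs from the root leads to the last write. Hence $y_N=Y^{\rm root}$.

**Step 3: State the invariant for static networks.** Until Step 8, assume that all heads are static. For a node $B$ of height $\ell\ge1$, define its *message*
$$
S_B=\Big(\sum_{j\in B}\mathcal W^\ell_{ij}\,g^\ell_j(z_j^{\ell-1})\Big)_{\max B<i\le N}.
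$$
Its entries are integers of absolute value at most $N2^{2p}\le2^{3p}$. So $S_B$, and the analogous sum over any fixed subset of $B$, has entropy at most
$$
4pD\,n_B\le4\kappa kb\,n_B. \tag{2}
$$

Let $P_B$ list the cutoffs and messages of all internal nodes in the subtree of $B$, including $B$. Let $\xi_B$ list the primitive variables in that subtree, and $Q_B$ all other primitive variables.

Put $\Delta=4k/N^2$, and let $\mu$ be any law of the primitive variables with $\mathrm{KL}(\mu\|\nu)\le\Delta$. We prove that every node of height $\ell$ satisfies
$$
\mathrm{def}(Y^B\mid P_B,Q_B)\le\eta_\ell\,kb,\qquad \eta_\ell=256\cdot2^{-10\cdot2^{L-\ell}}. \tag{3}
$$
At a leaf, the deficit is a conditional divergence from $\nu$, so it is at most $\Delta\le\eta_0kb$.

Now let $B$ have height $\ell\ge1$ and children $B_1,\dots,B_K$, where $K=Mn_B\le N$. Write $P_s,\xi_s,Y^s$ for the variables of $B_s$, and define
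$$
F_s=\{c:\tau_{B,c}=s\},\qquad U_s=Y^s_{F_s},\qquad Z_s=\big(Q_B,(F_t,P_t,U_t)_{t\le s}\big).
$$
Let $\phi_s$ be the contribution of $B_s$ to $S_B$, and put $S_s=\phi_1+\dots+\phi_s$.

**Step 4: Use causality.** We claim that
$$
(P_s,\phi_s,Y^s)\ \text{ is a function of }\ (Q_B,F_{<s},P_{<s},\xi_s). \tag{4}
$$
The variable $Q_B$ determines the channels active at $B$ and all inputs before $B$. It therefore determines all activations before $B$. Together with $F_{<s}$ and $\xi_s$, it determines the inputs in $B_s$.

Consider a layer $\ell'\le\ell-1$. The contribution of $B_1,\dots,B_{s-1}$ to a position in $B_s$ is a sum of entries of messages of nodes of height $\ell'$. These messages are listed in $P_{<s}$. By induction on $\ell'$, all activations in $B_s$ through layer $\ell-1$ are determined. This proves (4).

In particular, $(Z_{s-1},P_s,S_s,Y^s)$ is a function of $(Q_B,F_{<s},\xi_{\le s})$. Given the latter variables, under $\nu$, each channel outside $F_1\cup\dots\cup F_{s-1}$ enters $F_s$ independently with probability $1/(K-s+1)$.

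**Step 5: Reduce to the information available when a channel stops.** Put
$$
\delta_s=\mathrm{def}(U_s\mid Z_{s-1},P_s,S_s,F_s).
$$
Given $P_B$, knowing $Y^B$ is equivalent to knowing $U_1,\dots,U_K$. Hence
$$
\mathbb H(Y^B\mid P_B,Q_B)=\sum_s\mathbb H(U_s\mid U_{<s},P_B,Q_B).
$$
By (4), the conditioning in term $s$ is a function of $(Z_{s-1},P_s,S_s,F_s)$ and $(F_{>s},\xi_{>s})$. Under $\nu$, the second tuple is independent of $U_s$ given the first. So (F1) gives
$$
\mathrm{def}(Y^B\mid P_B,Q_B)\le\sum_{s=1}^K\delta_s+K\Delta. \tag{5}
$$

**Step 6: Charge information to the entropy of the running sum.** Define
$$
\Phi_s=\mathbb H(S_s\mid Z_s),\qquad I_s=I(Y^s;S_s\mid Z_{s-1},P_s),
$$
so that $\Phi_0=0$. By Step 4 and (F1),
$$
\mathbb H(S_s\mid Z_{s-1},P_s)\le\mathbb H(S_s\mid Z_{s-1},P_s,F_s)+\Delta\le\Phi_s+\delta_s+\Delta .
$$
The second inequality uses $I(S_s;U_s\mid Z_{s-1},P_s,F_s)\le\delta_s$.

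By (4), the pair $(Z_{s-1},\xi_s)$ determines $P_s$, $Y^s$ and $\phi_s$. Under $\nu$, the variable $\xi_s$ is independent of $(S_{s-1},Z_{s-1})$. Therefore
$$
\mathbb H(S_s\mid Z_{s-1},P_s,Y^s)\ge\mathbb H(S_s\mid Z_{s-1},\xi_s)=\mathbb H(S_{s-1}\mid Z_{s-1},\xi_s)\ge\Phi_{s-1}-\Delta .
$$
Subtracting the two bounds yields
$$
I_s\le\Phi_s-\Phi_{s-1}+\delta_s+2\Delta. \tag{6}
$$

**Step 7: Close the induction.** Put $\gamma=\sqrt{\eta_{\ell-1}}=\eta_\ell/16$. Then $\gamma\le1/64$ and $\gamma^2\ge256/C_L$, and $\gamma K$ is an integer of size at least 16. Put $\rho=1/(\gamma K)$ and $K'=(1-\gamma)K$.

Since $Z_{s-1}$ is a function of $Q_{B_s}$, the induction hypothesis gives
$$
\mathrm{def}(Y^s\mid Z_{s-1},P_s,S_s)\le\gamma^2kb+I_s .
$$
For $s\le K'$, Step 4 allows us to apply Lemma 4.4 with $Z=(Z_{s-1},P_s,S_s)$:
$$
\delta_s\le2\rho(\gamma^2kb+I_s+k)+2b\Delta .
$$
Insert (6), and use $2\rho\le1/2$ to move $\delta_s$ to the left:
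$$
\delta_s\le4\rho\,(\gamma^2kb+k+\Phi_s-\Phi_{s-1})+6b\Delta .
$$
The sum over $s\le K'$ telescopes, and (2) bounds $\Phi_{K'}$. Thus
$$
\sum_{s\le K'}\delta_s\le\frac4\gamma\Big(\gamma^2+\frac1b+\frac4{C_L}\Big)kb+6Kb\Delta\le8\gamma kb+6Kb\Delta .
$$

Under $\nu$, the number $R$ of channels with cutoff above $K'$ satisfies $\mathbb E_\nu2^R=(1+\gamma)^k\le2^{2\gamma k}$. By (F2),
$$
\sum_{s>K'}\delta_s\le b\,\mathbb ER\le2\gamma kb+b\Delta .
$$
The right side of (5) is therefore at most $(10\gamma+8K\Delta/k)\,kb$. Since $8K\Delta/k\le32/N\le\gamma$, this is at most $11\gamma kb\le\eta_\ell kb$. This proves (3).

**Step 8: Restore the adaptive heads.** At the root, (3) says that $\mathbb H(y_N\mid P_{\rm root})\ge\frac34kb$. The output at position $N$ is a function of $P_{\rm root}$. Indeed, its input and the start token are constant, and the messages of height $\ell$ give the contribution of positions $1,\dots,N-1$ in layer $\ell$.

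Let $E$ be the event that the rounded output is correct in at least half of the channels. If $\nu(E)\ge2^{-\Delta}$, we may take $\mu=\nu(\cdot\mid E)$. Describing the set of wrong channels and their symbols then gives
$$
\mathbb H(y_N\mid P_{\rm root})\le k+\tfrac12kb<\tfrac34kb,
$$
a contradiction. So every static network has $\nu(E)<2^{-\Delta}$.

An adaptive network has at most $HN^2$ adaptive weights on positions $0,\dots,N$, each with at most $2^{2p}$ possible values. On each input it therefore agrees at position $N$ with one of at most $2^{2pHN^2}\le2^{\Delta/2}$ fixed static networks. A union bound gives $\nu(E)\le2^{-\Delta/2}$. ∎

*Proof of necessity in Theorem 4.1.* Put $\kappa=\lceil14C^2L\rceil\,2^{C_L+1}$, and take $N$ from Theorem 4.3. Consider a network at length $n\ge N$ with $D\le Cm$, gain $\Lambda=n^C$, and error at most $1/n$ at position $N$.

Keep the weight functions $w(X)$ of this network. Round them, and the outputs of the maps $g$, toward zero to multiples of $\zeta=\Lambda^{-5L}/n$. Let $E_\ell$ be the largest resulting change in $z^\ell$. Each attention sum has at most $n+1\le\Lambda$ terms, so $E_\ell\le\Lambda^4(E_{\ell-1}+\zeta)$. Hence $E_L\le\Lambda^{5L}\zeta=1/n$.

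After rescaling, we have a $p$-bit network with error at most $2/n$, where
$$
\log n\le p=\lceil\log(\Lambda/\zeta)\rceil\le7CL\log n .
$$
Take $\beta=\lfloor\log n\rfloor-1$. Then $2/n\le2^{-\beta}$, $\beta\ge C_L$ and $Dp\le14C^2Lm\beta\le\kappa m\beta$. Theorem 4.3 forces
$$
H>\frac{k}{7CL\,N^4\log n}. \tag{7}
$$

The number $2\kappa C_L$ is triply exponential in $L$. By (1), there is $c'=c'(C)\ge1$ with $2\kappa C_L\le\mathrm{Ack}(L+c')$ for all $L$. Then $N\le\mathrm{Ack}(L+c'+1)$, and
$$
7CL\,N^5\le N^6\le2^N\le\mathrm{Ack}(L+c'+2).
$$
Take $c_1=c'+2$. The first claim is (7) at $n=N$, and the second is (7) at the given length. ∎

### 4.2 Sufficiency: Trading Heads for Depth

The construction divides the multiplications of a prefix scan among the tokens, so that each token performs only a few.

**Definition 4.5 (Causal routing graph).** A routing graph of length $n$ is a directed acyclic graph with $n$ inputs (sources) and $n$ outputs (sinks). It has exactly one path from input $j$ to output $i$ if $j\le i$, and none otherwise. Every edge lies on such a path.

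Each node has a *time* in $[n]$, and each edge has a *host* in $[n]$. We require that:

- input $i$ and output $i$ have time $i$, and edges entering output $i$ have host $i$;
- times and hosts are both nondecreasing along paths;
- the host of an edge is at least the time of the node it enters.

The *depth* is the largest number of edges on a path. The *load* is the largest number of edges with the same host.

Joining inputs directly to outputs gives depth 1 and load $n$. Any routing graph can be shortened by deleting outputs and discarding what is no longer used.

**Lemma 4.6.** Let $s_0<\dots<s_J$, with each dividing the next and $s_J\ge n$. Suppose that for each $j<J$ there is a routing graph $\mathcal G_j$ of length $3s_{j+1}/s_j$, depth at most $R$ and load at most $s_j/3$. Then there is one of length $n$, depth at most $R+2$ and load at most $3s_0+3J$.

*Proof.* Put $\pi_j(i)=s_j\max\{0,\lceil i/s_j\rceil-3\}$. Then
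$$
0=\pi_J(i)\le\dots\le\pi_0(i)<i,\qquad i-\pi_j(i)\le3s_j .
$$
Join the inputs in $(\pi_0(i),i]$ directly to output $i$. For each $j<J$, cut the positions into blocks of length $s_j$ and add three kinds of edges.

1. *Feeding edges.* Block $b$ gets a node of time $bs_j$. Each input $x$ in the block is joined to it by an edge hosted at $x+s_j$, in block $b+1$.
2. *Inner edges.* After each nonnegative multiple of $s_{j+1}$, use the next $3s_{j+1}/s_j$ block nodes as the inputs of a copy of $\mathcal G_j$. A time corresponding to block $b$ becomes $bs_j$. Edges whose host corresponds to block $b$ receive distinct hosts in block $b+2$, in topological order. They fit because each block belongs to at most three copies.
3. *Output edges.* If $\pi_{j+1}(i)<\pi_j(i)=bs_j$, take the copy that starts after $\pi_{j+1}(i)$. Join its output of time $bs_j$ to output $i$. The host $i$ lies in block $b+3$.

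Discard everything that is on no path to an output in $[n]$. Scale $j$ supplies output $i$ with exactly one path from each input in $(\pi_{j+1}(i),\pi_j(i)]$. The placements in blocks $b+1,b+2,b+3$ give the required ordering. At each scale, a position hosts at most one edge of each kind. ∎

**Lemma 4.7.** For all $r\ge0$ and $t\ge1$, there is a routing graph of length $A_r(t)$, depth at most $2r+1$ and load at most $128t$.

*Proof.* For $r=0$, use the direct graph. To pass from $r$ to $r+1$, put $t_0=4$ and $t_{j+1}=A_r(t_j)$. These are increasing powers of two, and $t_t\ge A_{r+1}(t)$. Apply Lemma 4.6 with the scales
$$
32,\ 64,\ \dots,\ 1024,\ 512t_0,\ 512t_1,\ \dots,\ 512t_t .
$$
The first six transitions use the direct graph of length 6. Each later transition needs length $3t_{j+1}/t_j\le A_r(t_j)$, which is available with load $128t_j\le512t_j/3$. The resulting load is at most $96+3(6+t)\le128t$. ∎

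*Proof of sufficiency in Theorem 4.1.*

**Step 1: Gathers and decay factors.** Give each position $j$ a fixed integer label $\lambda_j$, and let position $i$ request a fixed label $q_i$. The score $-G(q_i-\lambda_j)^2$ is an inner product in dimension 3. As $G\to\infty$, softmax averages over the positions $j\le i$ with the requested label. Multiplying by their known number, which may be zero, gives their sum.

We call this static head a *gather*. Copying from a prescribed earlier position and taking prefix sums are special cases. We work in the limit $G\to\infty$ until Step 5.

Replace each gate by $\max\{a_{i,c},1/(2n^3)\}$. This changes the states by at most $1/(2n)$. One gather computes $\sigma_i=-\sum_{t\le i}\ln a_t\in\mathbb R^k$. With all operations taken channelwise,
$$
y_i=\sum_{j\le i}\Gamma_{ij}v_j,\qquad \Gamma_{ij}=\exp(\sigma_j-\sigma_i)\le1 .
$$

**Step 2: Scan inside blocks.** Cut the sequence into blocks of length $s=\mathrm{Ack}(r)$. Let $\bar y_i$ be the part of $y_i$ contributed by the block of $i$.

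Lemma 4.7 gives a graph of length $s$ and load at most 384. Use it in Lemma 4.6 with $J=1$, $s_0=1152$ and $s_1=s_0\lfloor s/3\rfloor$. The new graph has length $s$, depth at most $2r+3$ and load $O(1)$. Each position hosts at most one feeding edge and at most one inner edge. Place a copy, with its own node labels, on every block.

Give input $j$ the value $v_j$. An edge from time $t$ to time $t'$ multiplies by $\Gamma_{t't}$, and a node sums its incoming edges. By uniqueness of paths, output $i$ has value $\bar y_i$.

Each host stores the values of its edges. It first obtains the required vectors $\sigma_t$ with $O(1)$ copies. Edges leaving inputs take $O(1)$ more copies.

Evaluate the inner edges in rounds, according to the length of the longest path to the node they leave. A round takes one gather. Hosts label their stored edge by the node it enters, and each reader requests the node that its own edge leaves. The first round reads feeding edges, and later rounds read inner edges. Finally, the output edges take $O(1)$ gathers.

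Definition 4.5 makes all these reads causal. Thus $2r+O(1)$ single-head layers compute every $\bar y_i$.

**Step 3: Scan across blocks.** Assign the channels injectively to pairs $(o,h)\in[s]\times[\lceil k/s\rceil]$, using zeros for unassigned pairs. For $b\ge1$, position $j=bs+o$ copies $\bar y_{bs}$ and $\sigma_{bs}$.

In head $h$, this position represents the channel $c$ assigned to $(o,h)$. Set $o_j=o$ and $\hat\sigma_j=\sigma_{bs,c}$, and give it the value $(\bar y_{bs}^{(c)},0)$. Set $o_j=\hat\sigma_j=0$ for $j\le s$, and give the start token the value $(0,1)$. Use the score
$$
\hat\sigma_j+\hat\sigma_i\mathbf 1_{j=0}-G(o_i-o_j)^2\mathbf 1_{j\ne0},
$$
an inner product of constant dimension. At $i=bs+o$ the head returns
$$
\frac{\big(y_{bs}^{(c)},\,1\big)}{Z},\qquad Z=1+\sum_{b'=1}^b e^{\sigma_{b's,c}-\sigma_{bs,c}}\in[2,n+1].
$$
Dividing by the last coordinate recovers $y_{bs}^{(c)}$. This is the only adaptive layer, and its value width is at most $2m$.

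Each position places its results in the coordinates of its channels. A gather over block $b+1$ then delivers $y_{bs}$ to every position $i$ in block $b+2$. After copying $\sigma_{bs}$, that position computes
$$
y_i=\bar y_i+\Gamma_{i,(b+1)s}\,\bar y_{(b+1)s}+\Gamma_{i,bs}\,y_{bs}.
$$
In the first two blocks, the missing terms are omitted. The total depth is $2r+O(1)$.

**Step 4: Halve the depth for the final state.** We now skip Step 2. For $x$ in block $b$, position $x+s$ copies $v_x,\sigma_x,\sigma_{bs}$ and forms $\Gamma_{bs,x}v_x$. One gather delivers $\bar y_{bs}$ to block $b+2$. Step 3, run one block later, gives position $n$ the contribution of all tokens outside a suffix of length at most $3s$. This takes $O(1)$ layers.

It remains to handle the suffix. Set $v_x=0$ outside it, and put $\sigma_t=0$ for $t\le0$. At stage $\ell$, the outstanding contribution is divided into *items* $j\ge0$, associated with the intervals
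$$
I_j^\ell=\{x:\ 2A_\ell(j)\le n-x<2A_\ell(j+1)\}.
$$
Item $j$ has a time $t\in I_j^\ell$ and contributes $\Gamma_{nt}$ times its value to $y_n$. Its value is a sum of shares. The shares are stored by *holders* in $I_j^\ell$, which lie at even distance from $n$ and know $\sigma_t$. Shares at nonpositive positions are zero and are omitted.

At stage 0, item $j$ has time $n-4j$, and position $n-4j$ is its only holder. It combines the four tokens of $I_j^0$ using three copies.

To advance a stage, position $n$ gathers item 0 and adds its contribution to the answer. For $j\ge1$, position $n-2j$ gathers item $j$, together with the $\sigma_t$ stored by its holders. Let $q$ satisfy $A_{\ell+1}(q)\le j<A_{\ell+1}(q+1)$, and put
$$
t'=n-2A_{\ell+1}(q+1)+1 .
$$
Position $n-2j$ multiplies the item by $\Gamma_{t't}$ and becomes a holder of the new item $q$, of time $t'$. We have $t\le t'<n-2j$, because
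$$
A_\ell(j)\ge A_\ell(A_{\ell+1}(q))=A_{\ell+1}(q+1)>j .
$$

The same head also fetches $\sigma_{t'}$, since $t'$ is at odd distance from $n$. Its score matches positions at even distance against the requested item, and positions at odd distance against $t'$. The two kinds of position use disjoint value coordinates, and the score dimension remains constant. Each stage therefore takes one head.

After $r$ stages, all items $j\ge5$ vanish, since $2A_r(5)\ge3s$. Five more gathers finish the computation, at total depth $r+O(1)$.

**Step 5: Bound the gain.** Each position stores $O(m)$ numbers. Their magnitudes are $n^{O(1)}$, since every partial state is a sum of distinct inputs multiplied by factors at most 1.

Each coordinate of a tokenwise map uses $O(1)$ operations. These are sums, products, maxima, coordinate selections, $\ln$ on $[1/(2n^3),1]$, $\exp$ on $(-\infty,0]$, and reciprocals on $[1/(n+1),1]$. Clamp every argument to its range. The gain is then $n^{O(1)}$, with an absolute exponent.

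For finite $G$, the weight on unwanted positions is at most $e^{-G+O(n\ln n)}$. Each layer amplifies errors by at most $n^{O(1)}$, because $G$ multiplies only exact positional quantities. Hence some $G=O((n+r)\ln n)$ makes the additional error at most $1/(2n)$. ∎

## 5 Conditioning and Selectivity: Where the Gap Comes From

**The role of gain.** The known rescaling identity [6, 8]
$$
y_i=e^{-\sigma_i}\sum_{j\le i}e^{\sigma_j}v_j
$$
simulates the selective SSM with two static heads and gain $n^{O(n)}$. Some bound on gain or precision is therefore indispensable.

Conversely, Theorem 4.1 shows that at fixed depth and linear width, no polynomial bound on the gain is compatible with $o(k)$ heads at all lengths. Ghodsi [1] proposed a tension between expressivity and gradient behavior. Here it takes a precise form: saving heads forces large weights, large values or large tokenwise sensitivities.

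**The role of selectivity.** Fixed dynamics behave differently.

**Theorem 5.1 (Five-Head Theorem).** Let $y_i=\bar Ay_{i-1}+v_i$ with $y_0=0$, where $\bar A\in\mathbb R^{m\times m}$, $\|\bar A\|_2\le1$ and $v_i\in[-1,1]^m$. For every $n\ge\max\{m,2\}$, this SSM has an $O(1)$-efficient simulation by a five-layer softmax Transformer with one static head per layer. Queries and keys have dimension $O(\log n)$.

The proof is in Appendix A. The theorem is consistent with [1], which allows neither depth nor position-dependent value maps. At $n=m=k$, five heads thus suffice for time-invariant dynamics, while selective dynamics need $\Omega(k/\log k)$ heads at every fixed depth.

## 6 Discussion: Hybrid Architectures and Limitations

Theorem 4.3 does not depend on how a head computes its weights. Consequently, interleaving softmax attention with Mamba-2, Gated DeltaNet or depthwise convolution layers does not avoid it. At fixed depth and linear width, such a hybrid needs a number of adaptive heads proportional to the number of gates it replaces.

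The results have three limitations.

- **They concern representation and are asymptotic.** The constants are large, and nothing is claimed about training. The constructions use length-dependent positional data and the explicit tokenwise maps described above.
- **The law is specific to linear width.** Choose $t$ with $A_r(t)\ge k$, and evaluate the graph of Lemma 4.7 with one head for each pair of edge slots. This gives depth $2r+O(1)$, with $O(t^2)$ heads per layer and width $O(t^2m)$. Slightly superlinear width can therefore also replace most heads.
- **One constant remains open.** For the whole state sequence, we do not determine the leading constant between $\alpha(k)$ and $2\alpha(k)$.

## 7 Conclusion

Interaction rank continues to govern head count in deep, nonlinear networks when the target is selective. At linear width and polynomial gain, every fixed depth needs $\Omega(k)$ heads. Additional layers reduce this requirement at an Ackermann rate, and the least total number of heads for the final state is $\alpha(k)\pm O(1)$.

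## Appendix A: Five Heads for Time-Invariant Dynamics

**Reduction to scalars.** Banks, Kulkarni, Mukherjee and Srivastava [19, Theorem 1.1] prove the following. For $\bar A\in\mathbb C^{m\times m}$ and $\delta\in(0,1)$, there is $E$ with $\|E\|_2\le\delta\|\bar A\|_2$ such that $\bar A+E$ has an eigenvector matrix of condition number at most $4m^{3/2}(1+1/\delta)$.

Take $\delta=1/(8n^4)$. The contraction $(\bar A+E)/(1+\delta)$ is within $2\delta$ of $\bar A$. Substituting it changes the states by at most $2\delta n^2\sqrt m\le1/(4n)$. The changes of basis are tokenwise and have norm $n^{O(1)}$.

It therefore suffices to approximate scalar recurrences $y_i=zy_{i-1}+v_i$, with $z\in\mathbb C$, $|z|\le1$ and $|v_i|\le n^{O(1)}$, using attention weights that do not depend on $z$. We take real parts at the end.

**One block length per channel.** Let $\theta$ be a sufficiently small inverse polynomial in $n$. If $|z|\le\theta$, output $v_i$. Otherwise, let $T$ be the least power of two with $|z|^T\le\theta$ or $T\ge n$. By minimality, $|z|^{-T}\le\theta^{-2}$. Put
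$$
\pi(i)=T\Big\lfloor\frac{i-1}T\Big\rfloor,\qquad P_i=\sum_{j=1}^i z^{\pi(j)+T-j}v_j,\qquad R_i=P_i-P_{\pi(i)},
$$
with $P_0=R_0=0$. Then
$$
z^{i-\pi(i)-T}R_i+z^{i-\pi(i)}R_{\pi(i)}=\sum_{\max\{0,\pi(i)-T\}<j\le i}z^{i-j}v_j .
$$
Every omitted term of $y_i$ has a coefficient of modulus at most $\theta$. One head computes $P_i$. It remains to perform the lookup $u_i\mapsto u_{\pi(i)}$ twice, although $T$ differs between channels.

**A lookup with two shared heads.** We use Fenwick's binary decomposition [20]. Let $t^-$ be $t$ with its lowest nonzero bit cleared, and let $\mathcal C(x)=\{x,x^-,x^{--},\dots,0\}$. The multiples of $T$ in $\mathcal C(i-1)$ form a tail that begins at $\pi(i)$. For $u_0=0$, telescoping gives
$$
u_{\pi(i)}=\sum_{t\in\mathcal C(i-1),\ t>0}\mathbf 1_{T\mid t}\,(u_t-u_{t^-}).
$$
One head copies $u_{t^-}$. The factor $\mathbf 1_{T\mid t}$ is applied tokenwise, separately in each channel. A second head sums over $\mathcal C(i-1)$.

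A position $t>0$ belongs to this set exactly when its bits agree with those of $i-1$ at and above its lowest nonzero bit. The number of disagreements is an inner product in dimension $O(\log n)$. Use $-G$ times this number as the score, and give the start token score and value zero.

The total is $1+2+2=5$ heads. All tokenwise maps are linear with norm $n^{O(1)}$, apart from clamping. A sufficiently large $G$ gives total error at most $1/n$. ∎
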